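# Alternating Proximal Algorithms for Entropically Coupled Convex Minimization Problems. The Exponent 3/2 of Over-Relaxed Sinkhorn Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn's algorithm scales a positive matrix $K_{ij}=a_ib_je^{-c_{ij}}$ to given probability marginals $a,b$. We study the following variant, applied in turn to the rows and to the columns:

$$t_i=\log\frac{\text{sum of row }i}{a_i},\qquad \text{multiply row } i \text{ by } e^{-\omega_it_i},\qquad \omega_i=\max\{1,\,2-2|t_i|\}.$$

It has no momentum, no schedule and no parameter to tune. Let $S=1+\max c-\min c$, and start from $K$ normalized to mass one. We prove that the error in relative entropy after $k$ sweeps is at most $CS^3/k^2$, with $C$ an absolute constant. Accuracy $\delta$ is thus reached in $O(S^{3/2}\delta^{-1/2})$ sweeps, against $O(S^2\delta^{-1})$ for Sinkhorn's algorithm.

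For large $S$, and $k$ ranging from order $S$ to an exponential in $S$, this bound is optimal in two classes. The first consists of all adaptive choices of parameters in $[0,2]$ for which no single row or column update increases the objective. The second consists of the time-independent rules that are regular near equilibrium and converge at rate $1/k^2$ on the $1\times1$ problem.

A damped version has a global linear rate of order $\sqrt\gamma/S$, where $\gamma$ is the spectral gap at the solution. When the iterates are bounded, the $1/k^2$ rate extends to arbitrary closed convex individual payoffs and to any number of pairwise coupled variables.

*Keywords:* Alternating minimization, costs to move, over-relaxation, relative entropy, Sinkhorn algorithm, optimal transport, dynamical games

## 1. Introduction

### 1.1. Problem statement

Attouch, Bolte, Redont and Soubeyran [3] proved that alternating minimization with costs-to-move converges for solvable convex problems $\min f(x)+g(y)+Q(x,y)$, where $Q$ is a nonnegative quadratic form. At the end of their Section 4.2 they raise two questions. How should the parameters of the dynamic be chosen, if they are regarded as controls? What happens if the symmetric quadratic cost gives way to a dissymmetric one, such as a relative entropy?

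We treat these questions together, for the problem

$$\min\Big\{L(u,v)=f(u)+g(v)+\sum_{i\in I,\,j\in J}K_{ij}e^{u_i+v_j}\ :\ u\in\mathbb R^I,\ v\in\mathbb R^J\Big\}.\tag{1}$$

Write $\pi(u,v)$ for the matrix $(K_{ij}e^{u_i+v_j})$ and $|\pi|$ for its mass, that is, the sum of its entries. The Bregman distance of the coupling term is a relative entropy

$$\mathrm{KL}(\sigma|\pi)=\sum_{i,j}\Big(\sigma_{ij}\log\frac{\sigma_{ij}}{\pi_{ij}}-\sigma_{ij}+\pi_{ij}\Big).$$

Exact alternating minimization of (1) gives the scaling algorithms of [6]. The model example is the *transport case*

$$f(u)=-\langle a,u\rangle,\quad g(v)=-\langle b,v\rangle,\quad K_{ij}=a_ib_je^{-c_{ij}},\quad S=1+\max c-\min c,\tag{2}$$

where $a,b$ are positive probability vectors. Alternating minimization is then Sinkhorn's algorithm [14]. Its worst-case error is of order $S^2/k$; upper bounds of this type go back to [7].

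### 1.2. Description of the algorithm and of the results

Fix $\varepsilon\in[0,1]$, the main case being $\varepsilon=0$, and set

$$\lambda(t)=\min\{1,\varepsilon+2|t|\},\qquad \omega(t)=2-\lambda(t).\tag{3}$$

In the transport case, a row whose sum is $a_ie^{t_i}$ makes the move $u_i\to u_i-\omega(t_i)t_i$. The columns then do the same. A large discrepancy is corrected exactly, and for $\varepsilon=0$ a small one is almost reflected. The choice $\varepsilon=1$ is Sinkhorn's algorithm. For general $f,g$, the step is a proximal step with a negative cost-to-move.

Theorems 2.2 and 4.1 determine, up to absolute constants, the best worst-case error in the transport case:

| Parameters allowed, with each update decreasing $L$ | Error after $k$ sweeps | Attained by |
|---|---|---|
| $\omega_i\in[0,1]$ | $S^2/k$ | $\varepsilon=1$ |
| $\omega_i\in[0,2]$ | $S^3/k^2$ | $\varepsilon=0$ |

The upper bounds hold for all $k$, whatever the size of the matrix and the marginals. The lower bounds hold for large $S$ and for $k$ from order $S$ to an exponential in $S$. They apply even to a controller who knows the solution. Hence no control in this class improves on the fixed local rule (3) by more than a constant factor in the worst case.

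The extra power of $S$ comes from dissymmetry. Reflecting a discrepancy $t>0$ into $-t$ would conserve a quadratic energy. Here it dissipates at least $t^3/3$ per unit mass. This loss limits the speed of every control in the class. A dissipation of the same order also provides all the damping that acceleration needs.

### 1.3. Link with earlier work

Over-relaxation for linear systems is the subject of Young's theory [16], and Garabedian [8] interpreted it as a damped wave equation.

The closest work is that of Thibault, Chizat, Dossal and Papadakis [15]. They safeguard a relaxation parameter common to all rows, so that the relative entropy decreases. They prove global convergence and an accelerated *local* rate, and they leave open the global speed and the extension to other scaling problems. We use their Lyapunov function, with a separate safeguard for each row. Lehmann et al. [12] prove global convergence without a safeguard, for parameters below a bound that tends to 1 as the Birkhoff contraction ratio tends to 1. To our knowledge, no global accelerated rate polynomial in $S$ has been published for over-relaxed Sinkhorn iterations. For global spectral bounds without relaxation, see [10].

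Rates $1/k^2$ are known for methods that carry auxiliary sequences [1, 5, 9]. Such methods lie outside our lower bounds and can depend better on $S$, as those of [1, 11] do. Our results concern what relaxation alone can achieve, and do not improve the best complexity bounds for transport over all algorithms.

Several ingredients have precedents. The pair-by-pair telescoping is modelled on [3, Section 3]. Velocity-dependent damping is studied in continuous time in [4]. Cubic terms lead to bounds of the form $R^3/k^2$ in [13]. Large residuals are charged to the decrease of the objective in [1].

## 2. The case of two variables

Throughout, $C$ denotes a positive absolute constant that may change from line to line. We set $\psi(t)=e^t-1-t$ and use

$$\frac{t^2}{2+|t|}\le\psi(t),\qquad \psi(t)\le t^2\ \text{ if }|t|\le1,\qquad \psi(-t)\le e^{|t|}\psi(t).\tag{4}$$

For $t=-s<0$, the first inequality amounts to $e^{-s}\ge(2-s)/(2+s)$. The last follows from

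$$\psi(-s)\le\psi(s)=s^2\int_0^1(1-x)e^{sx}dx\le s^2\int_0^1xe^{sx}dx=e^s\psi(-s),\qquad s\ge0.$$

In particular, $|t|\le\sqrt{3\psi(t)}$ if $|t|\le1$, and $|t|\le3\psi(t)$ otherwise. Therefore

$$\max\{|t|,\,|e^t-1|\}\le2\sqrt{\psi(t)}+4\psi(t).\tag{5}$$

### 2.1. General convex payoffs

Our assumptions $(\mathcal H)$ are as follows:

- $I,J$ are finite sets, and $K$ is a nonnegative matrix with no zero row or column;
- $f:\mathbb R^I\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^J\to\mathbb R\cup\{+\infty\}$ are closed, convex and proper;
- $L$ has a minimum point $(\bar u,\bar v)$, and $L(u^0,v^0)<+\infty$.

Put $\bar\pi=\pi(\bar u,\bar v)$, $\pi^k=\pi(u^k,v^k)$ and $\pi^{k+1/2}=\pi(u^{k+1},v^k)$.

The map $t\mapsto\omega(t)t$ is an odd increasing homeomorphism of $\mathbb R$. Let $\zeta$ be its inverse, and define the strictly convex $C^1$ function $\chi(s)=\int_0^se^{\zeta(x)}dx$. The algorithm is

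$$(\mathcal A)\quad\begin{cases}u^{k+1}=\operatorname{argmin}\Big\{f(\xi)+\sum_im_i\,\chi(\xi_i-u_i^k):\ \xi\in\mathbb R^I\Big\},& m_i=\sum_j\pi^k_{ij},\\[2mm] v^{k+1}=\operatorname{argmin}\Big\{g(\eta)+\sum_jm_j\,\chi(\eta_j-v_j^k):\ \eta\in\mathbb R^J\Big\},& m_j=\sum_i\pi^{k+1/2}_{ij}.\end{cases}$$

Up to a constant, the first objective is $L(\xi,v^k)$ plus the cost-to-move $\sum_im_i(\chi(s_i)-e^{s_i}+1)$, where $s=\xi-u^k$. This cost is bounded, because $\chi'(s)=e^s$ for $|s|\ge1/2$.

The function $L(\cdot,\bar v)$ is strictly convex and attains its minimum, so it is coercive. Every $L(\cdot,v)$ with $g(v)<+\infty$ has the same recession function and is coercive too. Hence $u^{k+1}$ exists and is unique. The same holds for $v^{k+1}$.

Set $E_k=L(u^k,v^k)-\min L$.

**Theorem 2.1.** *Assume $(\mathcal H)$. Then $L$ does not increase at any half-step of $(\mathcal A)$, and $\mathrm{KL}(\bar\pi|\pi^k)\le E_k$.*

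*Suppose moreover that $R\ge1$ bounds $\|u^k-\bar u\|_\infty$ and $\|v^k-\bar v\|_\infty$ for all $k$. Let $M$ bound the masses of $\bar\pi$ and of all the $\pi^k,\pi^{k+1/2}$; one may always take $M=2(|\bar\pi|+E_0)$. Then, for $k\ge1$,*

$$E_k\le C\Big(\frac{MR^3+R^2E_0}{k^2}+\frac{\varepsilon MR^2}{k}\Big).$$

An example is $f(u)=-\langle a,u\rangle$, $g(v)=-\langle b,v\rangle$, both restricted to the ball $\|\cdot\|_\infty\le R/2$. The bound on the iterates is then automatic, and $K$ may have zero entries. The update is that of Section 1.2 followed by truncation.

**Proof.** Write $z=(u,v)$, with coordinates $\iota\in I\sqcup J$. Let $F(z)=f(u)+g(v)$, $p=z-\bar z$ and $w_{ij}=p_i+p_j$. If $\bar m$ is the vector of row and column sums of $\bar\pi$, then $-\bar m\in\partial F(\bar z)$. We have $L-\min L=\Phi+H$, where

$$\Phi(z)=F(z)-F(\bar z)+\langle\bar m,p\rangle\ge0,\qquad H(z)=\sum\bar\pi_{ij}\psi(w_{ij})=\mathrm{KL}(\bar\pi|\pi(z)).$$

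Since $e^w\le2+2\psi(w)$, the assertion on $M$ will follow from the monotonicity of $L$.

**a. Dissipation.** Fix a sweep $k$ and let $D=z^{k+1}-z^k$. Let $m_\iota$ and $m'_\iota$ be the sums of the row or column $\iota$ just before and just after its update. Define

$$\alpha_\iota=m_\iota\chi'(D_\iota),\qquad t_\iota=-\zeta(D_\iota),\qquad t'_\iota=t_\iota+D_\iota.$$

The optimality conditions of $(\mathcal A)$ read $-\alpha\in\partial F(z^{k+1})$. Dropping the index and writing $\lambda=\lambda(t)$, we have

$$m=\alpha e^t,\quad m'=\alpha e^{t'},\quad t'=-(1-\lambda)t,\quad |t'|\le\tfrac18,\quad |t|\le|D|\le2|t|.\tag{6}$$

By the subgradient inequality, a half-step lowers $L$ by at least

$$\sum(\alpha D+m-m')=\sum\alpha\big(\psi(t)-\psi(t')\big),$$

the sums running over the updated coordinates. If $\lambda=1$, then $t'=0$. Otherwise $|t|\le\lambda/2$, and convexity together with (4) gives

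$$\psi(t')\le(1-\lambda)\psi(-t)\le(1-\lambda)e^{\lambda/2}\psi(t)\le(1-\lambda/2)\psi(t).$$

Thus no half-step increases $L$, and

$$\Delta_k:=E_k-E_{k+1}\ge\tfrac12\sum_\iota\alpha_\iota\lambda(t_\iota)\psi(t_\iota).\tag{7}$$

**b. A telescoping inequality.** Introduce

$$G(z)=\sum\bar\pi_{ij}w_{ij}(e^{w_{ij}}-1)=H(z)+\mathrm{KL}(\pi(z)|\bar\pi),$$

$$W(z)=H(z)-\sum\bar\pi_{ij}(e^{w_{ij}}-1)p_i,$$

$$T_k=G(u^{k+1},v^k)+G(z^{k+1})+2\Phi(z^{k+1}),\qquad W_k=W(z^k).$$

Note that $T_k\ge E_{k+1}$. From now on $p=z^k-\bar z$ and $p'=p+D$.

During the sweep, $w_{ij}$ takes the values $w_0=p_i+p_j$, $w_1=p'_i+p_j$ and $w_2=p'_i+p'_j$. Let $q_l=e^{w_l}-1$. Using

$$q_l(w_{l+1}-w_l)+e^{w_l}\psi(w_{l+1}-w_l)=\psi(w_{l+1})-\psi(w_l)$$

for $l=0,1$, we obtain the identity

$$\begin{aligned}&(q_0+q_1)p'_i+(q_1+q_2)p'_j+e^{w_0}\psi(D_i)+e^{w_1}\psi(D_j)\\&\qquad=q_1w_1+q_2w_2+\big[\psi(w_2)-q_2p'_i\big]-\big[\psi(w_0)-q_0p_i\big].\end{aligned}\tag{8}$$

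Multiply by $\bar\pi_{ij}$ and sum over $i,j$. The left side becomes $\sum_\iota[(m+m'-2\bar m)p'+m\psi(D)]$. The subgradient inequality also gives $\Phi(z^{k+1})\le\langle\bar m-\alpha,p'\rangle$. Hence

$$T_k+W_{k+1}-W_k\le\sum_\iota\alpha\big[(e^t+e^{t'}-2)p'+e^t\psi(D)\big].\tag{9}$$

**c. Absorption of the right side.** Write $\psi$ for $\psi(t)$. The benefit of reflection lies in the identity $e^t+e^{t'}-2=\lambda t+\psi(t)+\psi(t')$. Considering $|t|\le1$ and $|t|>1$ separately, we get

$$|e^t+e^{t'}-2|\le\lambda|t|+2\psi\le C(\varepsilon\sqrt\psi+\psi).\tag{10}$$

We also have

$$e^t\psi(D)\le(e^{t'}-e^t)D\le4t^2+4|t|\psi,\qquad |p'|\le|p|+2|t|,\qquad t^2\le(2+|t|)\psi.$$

Finally $|t|\le2R\lambda$, because $|t|\le|D|\le2R$ always, and $|t|\le\lambda/2$ when $\lambda<1$. So the bracket in (9) is at most

$$C\big(\varepsilon\sqrt\psi\,|p|+|p|\psi+\psi+R\lambda\psi\big).\tag{11}$$

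The form of $\lambda$ gives

$$h\,\psi(t)\le\lambda(t)\psi(t)+h^3\qquad\text{for all }h\in[0,1].\tag{12}$$

Indeed, either $|t|\le h$ and then $\psi\le h^2$, or $|t|>h$ and then $\lambda\ge h$.

Let $0<\tau\le1/R$. Applying (12) with $h=\tau|p|$ and with $h=\tau$, and using $\varepsilon\le\lambda$, we find

$$|p|\psi\le\frac{\lambda\psi}\tau+\tau^2|p|^3,\qquad \psi\le\frac{\lambda\psi}\tau+\tau^2\mathbf 1_{\tau>\varepsilon},\qquad \varepsilon\sqrt\psi\,|p|\le\frac{\lambda\psi}\tau+\varepsilon\tau p^2.$$

Collecting (7), (9) and (11), we obtain

$$T_k+W_{k+1}-W_k\le C\Big(\frac{\Delta_k}\tau+\sum_\iota\alpha_\iota\big(\tau^2|p_\iota|^3+\varepsilon\tau p_\iota^2+\tau^2\mathbf 1_{\tau>\varepsilon}\big)\Big).\tag{13}$$

The number $\tau$ occurs only in the analysis. This is why the algorithm needs no schedule.

**d. Conclusion.** By (6), $\sum\alpha_\iota\le e^{1/8}\sum m'_\iota\le3M$. By (5) and the Cauchy–Schwarz inequality,

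$$|W_k|\le CR\big(\sqrt{ME_k}+E_k\big).$$

Let $A\ge1$ and $N\ge AR$. Sum (13) over $N\le k<2N$ with $\tau=A/N$. For an absolute constant $C_1\ge1$,

$$\frac1N\sum_{k=N}^{2N-1}T_k\le C_1\Big(\frac{R\sqrt{ME_N}}N+\frac{E_N}A+\frac{A^2MR^3}{N^2}+\frac{A\varepsilon MR^2}N\Big).$$

Take $A=16C_1$, and bound the first term on the right by $E_N/16+4C_1^2MR^2/N^2$. For $N\ge N_0:=\lceil AR\rceil$ this yields

$$E_{2N}\le\frac1N\sum_{k=N}^{2N-1}T_k\le\frac{E_N}8+C_2M\Big(\frac{R^3}{N^2}+\frac{\varepsilon R^2}N\Big),\tag{14}$$

with $C_2$ absolute. Set

$$B(N)=\frac{N_0^2E_0+8C_2MR^3}{N^2}+\frac{8C_2\varepsilon MR^2}N.$$

For $N\le N_0$ we have $E_N\le E_0\le B(N)$. For $N\ge N_0$, (14) shows that $E_N\le B(N)$ implies $E_{2N}\le B(N)/4\le B(2N)$. Thus $E_N\le B(N)$ for every $N=2^lN_0$. By monotonicity, $E_k\le4B(k)$ for all $k\ge1$. $\square$

### 2.2. The transport case

Here no boundedness assumption is needed. By [14], $L$ has minimum points. They form a line $(\bar u+s,\bar v-s)$, $s\in\mathbb R$, and all give the same matrix $\bar\pi$, whose marginals are $a,b$. We have $\Phi=0$ and $\alpha=(a,b)$. So $(\mathcal A)$ is the rule of Section 1.2, and $E_k=\mathrm{KL}(\bar\pi|\pi^k)$.

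The *standard start* is $v^0=0$, with $u^0$ the constant vector for which $|\pi^0|=1$.

Let $\vartheta<1$ be the second singular value of $(\bar\pi_{ij}/\sqrt{a_ib_j})$, taken to be $0$ if there is only one row or column. Put $\gamma=1-\vartheta$. For a matrix $\sigma$, set

$$\operatorname{err}(\sigma)=\|\sigma\mathbf 1-a\|_1+\|\sigma^{T}\mathbf 1-b\|_1.$$

**Theorem 2.2.** *In the case (2), run $(\mathcal A)$ from the standard start.*

*(i) For all $k\ge1$,*
$$\mathrm{KL}(\bar\pi|\pi^k)\le C\Big(\frac{S^3}{k^2}+\frac{\varepsilon S^2}k\Big).$$

*(ii) Let $\varepsilon=0$ and $\sigma^N=\frac1{2N}\sum_{k=N}^{2N-1}(\pi^{k+1/2}+\pi^{k+1})$. For $N\ge CS$,*
$$\operatorname{err}(\sigma^N)\le\frac{CS^2}{N^2},\qquad \mathrm{KL}(\sigma^N|\bar\pi)\le\frac{CS^3}{N^2}.$$

*(iii) Let $\varepsilon>0$ and $\rho=\min\{\varepsilon,\ \gamma/(\varepsilon S),\ \sqrt\gamma/S\}$. Then $E_k\le2E_0e^{-\rho k/C}$. In particular, $\rho=\sqrt\gamma/S$ for every $\varepsilon\in[\sqrt\gamma/S,\sqrt\gamma]$, whereas $\rho=\gamma/S$ for $\varepsilon=1$.*

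**Proof.** (i) Write $\operatorname{osc}=\max-\min$. After a row update,

$$u_i=t'_i-\log\sum_jb_je^{v_j-c_{ij}}.$$

Hence $\operatorname{osc}u^k\le\operatorname{osc}c+\frac14$, and likewise $\operatorname{osc}\bar u\le\operatorname{osc}c$. The same holds for $v^k$ and $\bar v$. So $\operatorname{osc}w\le4S-3$ at every full step and half-step.

By (6), the mass $\sum\bar\pi_{ij}e^{w_{ij}}$ always lies in $[e^{-1/8},e^{1/8}]$. Therefore $\min w\le\frac18$ and $\max w\ge-\frac18$, which gives

$$|w_{ij}|\le4S,\qquad |D_\iota|\le8S,\qquad E_0=-\sum\bar\pi_{ij}w^0_{ij}\le4S.\tag{15}$$

The iterates may drift along the line of minimum points. During sweep $k$ we therefore use the minimum point for which $\sum_ia_ip_i=0$, and we define $W_k$ with this choice. Then $|p_i|\le2S$ and $|p_j|=|\sum_ia_iw_{ij}|\le4S$, so $|p'_\iota|\le12S$.

Steps **a**–**c** above involve a single sweep. They apply with $R=12S$, except that $W_{k+1}$ is evaluated with the minimum point of sweep $k$. Passing to that of sweep $k+1$ changes its value by

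$$\big(|\pi^{k+1}|-1\big)\sum_ia_iD_i.\tag{16}$$

Let $\kappa_k=\sum_\iota\alpha_\iota\psi(t_\iota)$. By (5), the second factor in (16) is at most $C(\sqrt{\kappa_k}+\kappa_k)$ in absolute value. The first factor equals $\sum_jb_j(e^{t'_j}-1)$. It is at most $C\min\{1,\sqrt{\kappa_k}\}$ in absolute value, since $|t'|\le\frac18$ and $\psi(t')\le\psi(t)$.

So (16) is bounded by $C\kappa_k$, and is absorbed by the third term of (11). Thus (13) holds for the sequence $(W_k)$ just defined. Step **d**, with $M=2$, proves (i) as well as (14).

(ii) By convexity, $\mathrm{KL}(\sigma^N|\bar\pi)\le\frac1{2N}\sum_{k=N}^{2N-1}T_k$. The second estimate now follows from (14) and (i).

To compute the column sums of $\sigma^N$, group its terms as $\pi^{k+1/2}+\pi^{k+1}$. For the row sums, group them as $\pi^k+\pi^{k+1/2}$, which leaves the remainder $\pi^{2N}-\pi^N$. By (10) with $\varepsilon=0$,

$$\operatorname{err}(\sigma^N)\le\frac CN\sum_{k=N}^{2N-1}\kappa_k+\frac{\|\pi^{2N}-\pi^N\|_1}{2N}.$$

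Inequalities (7) and (12), with $h=S/N$, give $\kappa_k\le2\Delta_k/h+2h^2$. By (5) and the bound on the masses, $\|\pi^k-\bar\pi\|_1\le C\sqrt{E_k}$. Hence

$$\operatorname{err}(\sigma^N)\le C\Big(\frac{E_N}S+\frac{S^2}{N^2}+\frac{\sqrt{E_N}}N\Big)\le\frac{CS^2}{N^2}.$$

(iii) Since $\sum a_ip_i=0$, the definition of $\vartheta$ gives $2|\sum\bar\pi_{ij}p_ip_j|\le\vartheta\sum\alpha_\iota p_\iota^2$. With (4) and (15), it follows that

$$\gamma\sum_\iota\alpha_\iota p_\iota^2\le\sum\bar\pi_{ij}w_{ij}^2\le6SE_k.$$

By (5) and the Cauchy–Schwarz inequality,

$$|W_k|\le C\big(\sqrt{S/\gamma}+S\big)E_k\le CE_k/\rho.$$

Take $\tau=\theta\rho$ with $0<\theta\le1/12$. Then $\tau\le\min\{\varepsilon,1/R\}$, and the sum in (13) is at most

$$C(\tau^2S+\varepsilon\tau)\frac{SE_k}\gamma\le C\theta E_k.$$

Summing (13) over $l\le k<l+N$, we obtain

$$E_{l+N}\le C_3\Big(\frac1{N\theta\rho}+\theta\Big)E_l,$$

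with $C_3$ absolute. Fix $\theta$ with $C_3\theta\le1/4$. The error is then halved every $\lceil4C_3/(\theta\rho)\rceil$ swe eps. $\square$

## 3. The case of n variables

As in [3], the argument extends to pairwise couplings. Let $I_1,\dots,I_n$ be disjoint finite sets, and let

$$L(z)=\sum_{r=1}^nf_r(z_{I_r})+\sum_{r<s}\ \sum_{i\in I_r,\,j\in I_s}K_{ij}e^{z_i+z_j}.$$

The assumptions $(\mathcal H_n)$ are:

- the $K_{ij}$ are nonnegative, and each index occurs in some positive entry;
- each $f_r$ is closed, convex and proper;
- $L$ has a minimum point $\bar z$, and $L(z^0)<+\infty$.

Algorithm $(\mathcal A_n)$ updates the blocks in the order $1,\dots,n$ by the formula in $(\mathcal A)$. The weight $m_\iota$ is the current sum of the coupling terms containing $z_\iota$. We keep the notations $E_k$, $\pi^k$ and $\bar\pi$.

**Theorem 3.1.** *Assume $(\mathcal H_n)$, and suppose that $R\ge1$ bounds $\|z^k-\bar z\|_\infty$ for all $k$. Then $(E_k)$ is nonincreasing and*

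$$E_k\le C\big(|\bar\pi|+E_0\big)\Big(\frac{R^3}{k^2}+\frac{\varepsilon R^2}k\Big),$$

*where $C$ does not depend on $n$.*

**Proof.** The existence of the iterates and step **a** are unchanged. In each coupling term, $z_i$ moves before $z_j$, so (8) holds term by term. Define

$$\pi^{k+1/2}_{ij}=K_{ij}\exp(z_i^{k+1}+z_j^k),$$

and replace $G(u^{k+1},v^k)$ by $\sum\bar\pi_{ij}q_1w_1\ge0$. Steps **b**–**d** then apply as written, provided we bound $|\pi^{k+1/2}|$. This needs an argument, since that array is no longer a state of the algorithm.

If $D_j\ge-1$, then $\pi^{k+1/2}_{ij}\le3\pi^{k+1}_{ij}$. If $D_j<-1$, then $t_j>1$ and $\lambda(t_j)=1$, so $m_j\le4\alpha_j\psi(t_j)$. By (7), the entries of this second kind have total mass at most $8\Delta_k$. Hence

$$|\pi^{k+1/2}|\le3|\pi^{k+1}|+8E_0\le14\big(|\bar\pi|+E_0\big),$$

and we may take the last quantity as $M$. $\square$

## 4. Application to dynamical games: the parameters as controls

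Return to the transport case. Regard each row and each column as a player, whose loss consists of the terms of $L$ containing its variable. Rows and columns play in alternation. A player with weight $\alpha$ and discrepancy $t$ who moves by $-\omega t$ lowers its loss, and $L$, by

$$\alpha\big(\psi(t)-\psi((1-\omega)t)\big).$$

Call a play *admissible* if every move has $\omega\in[0,2]$ and makes this quantity nonnegative. The parameters may depend on the player, the time, the history and all the data. The steps of $(\mathcal A)$ and of [15, Algorithm 1] are admissible. Nonnegative convex individual costs-to-move, vanishing at zero, give $\omega\in[0,1]$.

For $\Lambda\ge40$ and $e^{-\Lambda/2}\le\mu\le\frac14$, consider the problem

$$a=\big(\tfrac12+\mu,\tfrac12-\mu\big),\qquad b=\big(\tfrac12,\tfrac12\big),\qquad K=\frac12\begin{pmatrix}1&e^{-\Lambda}\\e^{-\Lambda}&1\end{pmatrix},\tag{17}$$

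with the standard start. Here $\Lambda\le S\le\Lambda+3$. With $s_i=u_i+v_i$ and $y=u_1-u_2$,

$$L=1+\tfrac12\psi(s_1)+\tfrac12\psi(s_2)+\tfrac12e^{-\Lambda}\big(e^{s_2+y}+e^{s_1-y}\big)-\mu y.\tag{18}$$

The initial value is $1+\log(1+e^{-\Lambda})\le1+\mu$. Taking $s_1=s_2=0$ and $y=\Lambda/2$ shows that $\min L\le1+\mu-\mu\Lambda/2$. Consequently

$$y\le\Lambda/4\quad\Longrightarrow\quad L-\min L\ge\mu\Lambda/8.\tag{19}$$

### 4.1. Arbitrary admissible controls

**Theorem 4.1.** *Every admissible play of (17) satisfies $E_k\ge\mu\Lambda/8$ for $k\le\Lambda/(900\sqrt\mu)$. If all its parameters lie in $[0,1]$, the same holds for $k\le\Lambda/(2048\mu)$.*

*Hence, if $\Lambda\le k\le\Lambda e^{\Lambda/4}/900$, there is a problem (17) on which every admissible play has*

$$E_k\ge10^{-7}\,\frac{\Lambda^3}{k^2}.$$

*There is also one on which every play with parameters in $[0,1]$ has $E_k\ge10^{-5}\Lambda^2/k$.*

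**Proof.** Suppose that $y>\Lambda/4\ge10$ after $k$ sweeps. By (18), the total decrease of $L$ is at most $\mu(1+y)\le2\mu y$. Since $L$ has not increased, (18) also gives $\psi(s_1)\le2\mu(1+y)$. Therefore

$$s_1\le1+\psi(s_1)\le\frac{3+y}2.$$

The quantity $u_2+v_1=s_1-y$ was initially at least $-1$. It has thus fallen by at least $(y-5)/2\ge y/4$. If $x_1,x_2,\dots$ are the sizes of the downward moves of $u_2$ and $v_1$, there are at most $2k$ of them, and $\sum x_l\ge y/4$.

A downward move of size $x$ has $t\ge x/2$, because $\omega\le2$. The weights are at least $\frac14$. By convexity of $\psi$, such a move lowers $L$ by at least

$$\tfrac14\big(\psi(t)-\psi(t-x)\big)\ge\tfrac14\big(\psi(x/2)-\psi(-x/2)\big)\ge\frac{x^3}{96}.$$

No other move raises $L$. By Hölder's inequality,

$$2\mu y\ge\frac{(y/4)^3}{96\,(2k)^2},$$

and so $k>\Lambda/(900\sqrt\mu)$.

If $\omega\le1$, then $t\ge x$, and the decrease is at least $\psi(x)/4\ge x^2/8$. In that case $2\mu y\ge(y/4)^2/(16k)$, and $k>\Lambda/(2048\mu)$.

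With (19), this proves the first two assertions. For the last two, take $\mu=(\Lambda/(900k))^2$ and $\mu=\Lambda/(2048k)$ respectively. $\square$

The same example shows that the time scale $S/\sqrt\gamma$ in Theorem 2.2(iii) is needed. Indeed, $\bar\pi_{12}\ge a_1-b_1=\mu$ and $\bar\pi_{11}-a_1b_1=\det\bar\pi>0$. Hence

$$2\gamma\ge1-\vartheta^2=4\sum_i\frac{\bar\pi_{i1}\bar\pi_{i2}}{a_i}\ge2\mu.$$

Moreover $E_0\le\mu(1+\operatorname{osc}\bar u)\le\mu S$ by (18). So every admissible play has $E_k\ge E_0/9$ for $k\le\Lambda/(900\sqrt\gamma)$.

### 4.2. Stationary rules

We now drop both requirements of admissibility. Instead, we ask that every player always replace its discrepancy $t$ by $\varphi(t)$, for a fixed map $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$.

We assume that, for some $A\ge1$ and all $|s|,|t|\le1/A$,

$$|\varphi(t)-\varphi(s)|\le\big(1+A(|s|+|t|)\big)|t-s|,\qquad |\varphi^{\circ l}(t)|\le\frac Al\quad(l\ge1),\tag{20}$$

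where $\varphi^{\circ l}$ is the $l$-th iterate of $\varphi$. The first condition holds whenever $\varphi'$ is Lipschitz near $0$ and $|\varphi'(0)|\le1$. The second says that the rule has error $O(1/k^2)$ near the solution of the $1\times1$ problem. Rule (3) satisfies both.

**Theorem 4.2.** *Under (20) there is $c_A>0$, depending only on $A$, with the following property. On every problem (17) with $\mu\le c_A$, the rule has $E_k\ge\mu\Lambda/8$ for $k\le c_A\Lambda/\sqrt\mu$. Its worst-case error is therefore at least $c_A^2\Lambda^3/(8k^2)$ for $\Lambda\le k\le c_A\Lambda e^{\Lambda/4}$.*

**Proof.** We count half-steps, and take $\mu$ small in terms of $A$. Suppose that $|y|\le\Lambda/4$ and $|s_1|,|s_2|\le1/(2A)$. Then each off-diagonal entry of $\pi$ is at most $\mu$ times either diagonal entry. The discrepancy $t$ of row $i$, or of column $i$, thus satisfies $|t-s_i|\le5\mu$. As $s_i$ is replaced by $s_i+\varphi(t)-t$, (20) gives

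$$|s_i^{\rm new}-\varphi(s_i)|\le20\mu.\tag{21}$$

Let $r=B\sqrt\mu$, with $B\ge1$ to be fixed in terms of $A$, and let $N=\lceil2A/r\rceil\le3A/r$.

Consider first an exact orbit $\varphi^{\circ l}(s)$ with $|s|\le r$. By the first condition in (20), it is bounded by $2r$ for $l\le1/(4Ar)$. By the second, it is bounded by $4A^2r$ afterwards, and $|\varphi^{\circ N}(s)|\le r/2$.

Let $\delta_l$ be the distance from this orbit to a sequence obeying (21) and having the same initial point. As long as $\delta_l\le r/2$,

$$\delta_{l+1}\le(1+9A^3r)\delta_l+20\mu.$$

By induction, for $l\le N$,

$$\delta_l\le20\mu Ne^{27A^4}\le60Ae^{27A^4}\frac r{B^2}\le\frac r2,$$

once $B$ is large enough. So a sequence obeying (21) and starting in $[-r,r]$ stays bounded by $5A^2r$, and is back in $[-r,r]$ after $N$ half-steps.

Initially $|s_i|\le e^{-\Lambda}\le r$. For small $\mu$ we have $5A^2r\le1/(2A)$, so the argument can be repeated as long as $|y|\le\Lambda/4$. During that time every move has size at most $4|t|\le4(5A^2B\sqrt\mu+5\mu)$.

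Since $y$ starts at $0$, it remains in $[-\Lambda/4,\Lambda/4]$ for $c_A\Lambda/\sqrt\mu$ sweeps, for a suitable $c_A\le\frac14$. Now apply (19). The last assertion follows with $\mu=(c_A\Lambda/k)^2$. $\square$

Rules that are neither admissible nor of the form (20) are not covered by these lower bounds.

## 5. Application to optimal transport

Let $a,b\in\mathbb R^d$, $d\ge2$, be positive probability vectors, and let $\Gamma\in[0,1]^{d\times d}$. We seek a nonnegative matrix $\sigma$ with marginals $a,b$ that minimizes $\langle\Gamma,\sigma\rangle$. The bound obtained in [7] for reaching accuracy $\delta$ by Sinkhorn's algorithm is $O(\delta^{-2}\log d)$ sweeps.

We use the rounding lemma of [2, Lemma 7]. From any nonnegative $d\times d$ matrix $\sigma$, it computes in $O(d^2)$ operations a nonnegative matrix $\hat\sigma$ with marginals $a,b$ and $\|\hat\sigma-\sigma\|_1\le2\operatorname{err}(\sigma)$.

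**Corollary 5.1.** *Let $0<\delta\le1$, $\eta=\delta/(2\log d)$ and $c=\Gamma/\eta$. Run $(\mathcal A)$ with $\varepsilon=0$ from the standard start. For $N\ge C\delta^{-3/2}\log d$, the rounding of $\sigma^N$ is a transport plan whose cost is within $\delta$ of the optimum.*

**Proof.** We may assume $\min\Gamma=0$, so that $0\le c\le S\le2/\eta$. Normalize the minimum point by $\sum_jb_je^{\bar v_j}=1$. The marginal equations then give $\|\bar u\|_\infty\le S$ and $\|\bar v\|_\infty\le S$.

For any nonnegative matrix $\sigma$,

$$\mathrm{KL}(\sigma|\bar\pi)=\mathrm{KL}(\sigma|a\otimes b)+\langle c,\sigma\rangle-\sum\sigma_{ij}(\bar u_i+\bar v_j).\tag{22}$$

An optimal plan $\sigma^*$ satisfies $\mathrm{KL}(\sigma^*|a\otimes b)\le\log d$. So (22) gives

$$\langle a,\bar u\rangle+\langle b,\bar v\rangle\le\langle c,\sigma^*\rangle+\log d.$$

Applying (22) to $\sigma^N$, and then the rounding lemma, we obtain

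$$\langle c,\hat\sigma^N\rangle\le\langle c,\sigma^*\rangle+\log d+\mathrm{KL}(\sigma^N|\bar\pi)+3S\operatorname{err}(\sigma^N).$$

The stated bound on $N$ ensures that Theorem 2.2(ii) applies. The last two terms then add up to at most $CS^3/N^2\le\log d$. Multiplying by $\eta$ completes the proof. $\square$

## References

[1] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson: Much faster algorithms for matrix scaling, in: Proc. FOCS (2017) 890–901.

[2] J. Altschuler, J. Weed, P. Rigollet: Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, in: Adv. Neural Inf. Process. Syst. 30 (2017).

[3] H. Attouch, J. Bolte, P. Redont, A. Soubeyran: Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, J. Convex Analysis 15 (2008) 485–506.

[4] H. Attouch, R. I. Boţ, E. R. Csetnek: Fast optimization via inertial dynamics with closed-loop damping, J. Eur. Math. Soc. 25 (2023) 1985–2056.

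[5] L. Chen, Z. Xu: Accelerating Sinkhorn for entropy-regularized optimal transport, arXiv:2605.30267 (2026).

[6] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard: Scaling algorithms for unbalanced optimal transport problems, Math. Comp. 87 (2018) 2563–2609.

[7] P. Dvurechensky, A. Gasnikov, A. Kroshnin: Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm, in: Proc. ICML (2018) 1367–1376.

[8] P. R. Garabedian: Estimation of the relaxation factor for small mesh size, Math. Tables Aids Comput. 10 (1956) 183–185.

[9] S. Guminov, P. Dvurechensky, N. Tupitsa, A. Gasnikov: On a combination of alternating minimization and Nesterov's momentum, in: Proc. ICML (2021).

[10] K. He: Global Sinkhorn convergence and spectral stability of matrix scaling, arXiv:2611.08963 (2026).

[11] A. Jambulapati, A. Sidford, K. Tian: A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport, in: Adv. Neural Inf. Process. Syst. 32 (2019).

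[12] T. Lehmann, M.-K. von Renesse, A. Sambale, A. Uschmajew: A note on overrelaxation in the Sinkhorn algorithm, Optim. Lett. 16 (2022) 2209–2220.

[13] Yu. Nesterov, B. T. Polyak: Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006) 177–205.

[14] R. Sinkhorn: Diagonal equivalence to matrices with prescribed row and column sums, Amer. Math. Monthly 74 (1967) 402–405.

[15] A. Thibault, L. Chizat, C. Dossal, N. Papadakis: Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport, Algorithms 14 (2021) 143.

[16] D. M. Young: Iterative Solution of Large Linear Systems, Academic Press, New York (1971).
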